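# The Price of Initial-State Independence in Guaranteed Cost State Feedback under Structured Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Linear Quadratic Regulator is optimal for all initial states at once, but a guaranteed cost controller generally is not. We determine how much must be lost. We consider discrete-time static state feedback with $n_x$ states, positive definite cost weights, and $s$ norm-bounded uncertainty blocks, the $i$-th repeated $r_i$ times. Costs are those certified by the usual scaled matrix inequality, assumed strictly feasible. Let $d=\sum_i r_i(r_i+1)/2$. For every $\varepsilon>0$, one gain is within a factor $(1+\varepsilon)\min\{n_x,d+1\}$ of the best certified cost at every initial state. For one unrepeated block, $m$ gains achieve the factor $\sec^2(\pi/(2m+2))$. For $d\ge2$, the factor $1+\varepsilon$ is achieved by $O(\varepsilon^{1-d})$ gains, with an extra logarithm when $d=2$. Apart from this logarithm, all three bounds are sharp when block sizes are unrestricted. By contrast, minimizing the trace of the cost matrix can lose an arbitrarily large factor.

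## 1. Introduction

The Linear Quadratic Regulator (Kalman, 1960) can be designed without knowing the initial state, because one gain minimizes the cost from every initial state. Geering and Başar (1985) call such a controller *dominant*, and study the failure of this property under output feedback.

Under uncertainty, dominance fails even for state feedback. Guaranteed cost control, introduced by Chang and Peng (1972), bounds the cost by $x_0^TPx_0$. Petersen and McFarlane (1994) and Petersen et al. (1998) optimized this bound over a scaling parameter. Massera et al. (2018) gave a Linear Matrix Inequality (LMI) synthesis for repeated rectangular uncertainty blocks, with one matrix multiplier per block. They define optimality through the bound at $x_0$, and then remove $x_0$ by minimizing $\operatorname{tr}P$, which they prefer to minimizing the largest eigenvalue of $P$.

Other authors retain the dependence on the state. Savkin and Petersen (1995) optimize the multipliers for a given initial state. Kothare et al. (1996) solve an LMI problem at each measured state, and Wan and Kothare (2003) replace this computation by a table of gains. These approaches leave a question that we have not found in the literature: *how close to dominant can one gain, or a small bank of gains, always be made?* We measure closeness by a worst-case cost ratio, as Langbort and Delvenne (2010) do for distributed design.

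In this paper we answer the question for the state-feedback setting of Massera et al., with positive definite weights and a strictly feasible LMI. A routine determinant argument gives the factor $n_x$. We show that the dimension $d$ of the multiplier space gives a second bound, $d+1$, and that the smaller of the two is the exact worst case over plants with unrestricted block sizes. Thus one unrepeated block costs a factor $2$, however large the plant is. For such a block we find the exact factor for every bank size. For every other structure we find the exponent of the worst-case bank size. The lower bounds use a nearly marginal loop which ties each gain to essentially one ray of multipliers.

Section 2 states the problem and Section 3 collects preliminary results. Section 4 gives the main theorems, and Section 5 constructs the plants that show their sharpness. Section 6 concludes.

We write $|x|_P^2=x^TPx$, and $x^+$ for the successor of $x$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$.

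## 2. Problem statement

This section defines certified costs and approximate dominance. Consider the plant

$$
x^+=Ax+B^ww+B^uu,\qquad z=C_zx+D_z^ww+D_z^uu,\qquad w=\Delta z, \tag{1}
$$

with cost $\sum_{k\ge0}|c_k|^2$, where $c=C_cx+D_c^uu$. The uncertainty may change at each step within

$$
\mathbb D=\{\operatorname{diag}(I_{r_1}\otimes\Delta_1,\dots,I_{r_s}\otimes\Delta_s):\ \Delta_i\in\mathbb R^{p_i\times q_i},\ \|\Delta_i\|_2\le1\}.
$$

Let $\mathbb V$ be the space of symmetric matrices $\Lambda=\operatorname{diag}(\Lambda_1,\dots,\Lambda_s)$ with $\Lambda_i\in\mathbb R^{r_i\times r_i}$. Its dimension is $d=\sum_ir_i(r_i+1)/2$. Put $\Lambda_p=\operatorname{diag}_i(\Lambda_i\otimes I_{p_i})$ and $\Lambda_q=\operatorname{diag}_i(\Lambda_i\otimes I_{q_i})$.

**Definition 2.1 (Certificate).** A triple $(K,P,\Lambda)$ with $P\succ0$ and $0\prec\Lambda\in\mathbb V$ is a *certificate* if, with $u=-Kx$,

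$$
|x^+|_P^2+|c|^2+|z|_{\Lambda_q}^2-|w|_{\Lambda_p}^2\le|x|_P^2\quad\text{for all }x,w. \tag{2}
$$

It is *strict* if (2) is strict for $(x,w)\ne0$.

This is the state-feedback case of the inequality in Theorem 4.4(iii) of Massera et al. (2018). Since $\Lambda_p^{1/2}\Delta=\Delta\Lambda_q^{1/2}$, admissible signals satisfy $|w|_{\Lambda_p}\le|z|_{\Lambda_q}$. Summing (2) therefore bounds the cost by $x_0^TPx_0$.

Let $J_K(x_0)$ be the infimum of $x_0^TPx_0$ over the certificates with gain $K$, or $+\infty$ if there are none. Let $J^*(x_0)=\inf_KJ_K(x_0)$.

**Definition 2.2 (Approximate dominance).** A bank $K_1,\dots,K_m$ is *$\kappa$-dominant* if

$$
\min_jJ_{K_j}(x_0)\le\kappa J^*(x_0)\quad\text{for all }x_0 .
$$

All plants in our theorems, including those in the lower bounds, satisfy the following assumptions.

**Assumption 2.3.** The matrix $[C_c\ \ D_c^u]$ has full column rank, and $\|D_z^w\|_2<1$.

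**Assumption 2.4.** A strict certificate exists.

*Remark 1.* We use only the sufficiency of (2). The benchmark $J^*$ is the best certified cost, which may exceed the true minimax cost. In Definition 2.2, even the certificate of a fixed gain may depend on $x_0$.

## 3. Preliminary results

This section studies how the best cost matrix depends on the multiplier. Lemmas 3.1 and 3.2 are standard; see Başar and Bernhard (1995) for the recursion in the latter.

### 3.1 Convex form

Define

$$
\mathcal A=\begin{bmatrix}C_z\\C_c\\A\end{bmatrix},\qquad
\mathcal B=\begin{bmatrix}D_z^w\\0\\B^w\end{bmatrix},\qquad
\mathcal D=\begin{bmatrix}D_z^u\\D_c^u\\B^u\end{bmatrix}.
$$

**Lemma 3.1.** With $X=P^{-1}$, $Y=KX$ and $\Upsilon=\Lambda^{-1}$, inequality (2) is equivalent to

$$
\begin{bmatrix}\operatorname{diag}(\Upsilon_q,I,X)-\mathcal B\Upsilon_p\mathcal B^T&\mathcal AX-\mathcal DY\\(\mathcal AX-\mathcal DY)^T&X\end{bmatrix}\succeq0. \tag{3}
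$$

The strict versions are also equivalent.

*Proof.* Put $M=[\mathcal A-\mathcal DK\ \ \mathcal B]$, $S=\operatorname{diag}(\Upsilon_q,I,X)$ and $T=\operatorname{diag}(X,\Upsilon_p)$. Inequality (2) says $\|S^{-1/2}MT^{1/2}\|_2\le1$, that is, $MTM^T\preceq S$. A Schur complement gives (3). ∎

Solutions of (3) are always understood to have $X,\Upsilon\succ0$. Let $\Omega\subset\mathbb V$ be the set of $\Upsilon$ that occur in strict solutions. It is nonempty, open and convex.

### 3.2 The least cost matrix for a fixed multiplier

**Lemma 3.2.** For $\Upsilon\in\Omega$ and $\Lambda=\Upsilon^{-1}$, the recursion

$$
P_0=0,\qquad |x|^2_{P_{k+1}}=\min_u\max_w\big(|x^+|^2_{P_k}+|c|^2+|z|^2_{\Lambda_q}-|w|^2_{\Lambda_p}\big) \tag{4}
$$

converges to the cost matrix of a certificate $(K_\Upsilon,P_\Upsilon,\Lambda)$. Every certificate $(K,P,\Lambda)$ with this multiplier has $P\succeq P_\Upsilon$.

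*Proof.* Let $\bar P$ belong to a strict certificate with multiplier $\Lambda$. For $0\preceq P_k\preceq\bar P$, the expression in (4) is strictly concave in $w$. Its maximum is at least $|c|^2$, so it is positive definite in $(x,u)$. Thus (4) defines a continuous, monotone map on this order interval.

By (2) and induction, the iterates increase and remain below $\bar P$ and below every such $P$. Their limit is a positive definite fixed point, and the minimizing control defines $K_\Upsilon$. ∎

Write $X_\Upsilon=P_\Upsilon^{-1}$. Suppose $(X,Y,\Upsilon)$ solves (3), $\Upsilon'\in\Omega$ and $0\le t<1$. Since (3) is affine,

$$
\Upsilon''=t\Upsilon+(1-t)\Upsilon'\in\Omega,\qquad X_{\Upsilon''}\succeq tX+(1-t)X_{\Upsilon'}. \tag{5}
$$

Hence $X_\Upsilon$ is concave and continuous on $\Omega$, and $J^*(x_0)=\inf_{\Upsilon\in\Omega}x_0^TP_\Upsilon x_0$.

**Lemma 3.3.** For every $\varepsilon>0$ there is a finite set $\mathbb F\subset\Omega$ such that every certificate $(K,P,\Lambda)$ satisfies $P_\Upsilon\preceq(1+\varepsilon)P$ for some $\Upsilon\in\mathbb F$.

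*Proof.* By Assumption 2.3, the matrices $X$ in solutions of (3) form a bounded set. Choose finitely many solutions whose matrices $X$ form a $\delta$-net of this set. Apply (5) to each, with $t=(1+\varepsilon)^{-1}$ and a fixed $\Upsilon'\in\Omega$. For any solution $X$, one of the resulting points satisfies

$$
X_{\Upsilon''}\succeq tX-t\delta I+(1-t)X_{\Upsilon'}\succeq tX,
$$

provided $\delta I\preceq(1-t)X_{\Upsilon'}$. ∎

### 3.3 Interpolation along a segment

Concavity gives errors of first order in the spacing between multipliers. The next lemma gives errors of second order. Its proof takes convex combinations with matrix weights, as in the operator Jensen inequality (Hansen and Pedersen, 2003), on two copies of the plant.

**Lemma 3.4.** Let $\Upsilon(t)\in\Omega$ be affine in $t\in(0,1)$, and write $P(t)=P_{\Upsilon(t)}$. If $0<a\le t\le b<1$ and $a<b$, there are $\omega_a,\omega_b\ge0$ such that $\omega_aP(a)+\omega_bP(b)\preceq P(t)$ and

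$$
\omega_a+\omega_b=1-\frac{(t-a)(b-t)}{t(1-t)}=\frac{ab}{t}+\frac{(1-a)(1-b)}{1-t}. \tag{6}
$$

*Proof.* Take

$$
\omega_a=\frac{a(1-a)(b-t)}{t(1-t)(b-a)},\qquad \omega_b=\frac{b(1-b)(t-a)}{t(1-t)(b-a)}.
$$

Direct calculation gives (6) and

$$
\frac{\omega_a}a+\frac{\omega_b}b=\frac1t,\qquad \frac{\omega_a}{1-a}+\frac{\omega_b}{1-b}=\frac1{1-t}.
$$

Let $T=\operatorname{diag}(a,b)$ and $v=\sigma(\sqrt{\omega_a},\sqrt{\omega_b})^T$, with $0<\sigma<1$. The last two identities imply $T-tvv^T\succ0$ and $I-T-(1-t)vv^T\succ0$. These two matrices are the solutions $V_+$ and $V_-$ of

$$
vv^T+V_-+V_+=I,\qquad tvv^T+\delta V_-+(1-\delta)V_+=T \tag{7}
$$

at $\delta=0$. So (7) also has positive definite solutions for small $\delta>0$.

Take the solution of (3) given by Lemma 3.2 at $\Upsilon(t)$, and strict solutions at $\Upsilon(\delta)$ and $\Upsilon(1-\delta)$. Form the Kronecker products of $vv^T$, $V_-$ and $V_+$ with these three inequalities, respectively, and add them.

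After a permutation, the sum is a strict inequality (3) for two uncoupled copies of the plant, each with its own uncertainty blocks. Indeed, (7) shows that the constant block becomes $I_2\otimes I$ and the inverse multiplier becomes $\operatorname{diag}(\Upsilon(a),\Upsilon(b))$. The new variable $\hat X$ satisfies $\hat X\succeq vv^T\otimes P(t)^{-1}$.

Recursion (4) for the doubled plant stays block diagonal. Lemma 3.2 therefore gives

$$
\operatorname{diag}(P(a),P(b))^{-1}\succeq\hat X\succeq(v\otimes I)P(t)^{-1}(v\otimes I)^T.
$$

By Schur complements, $v_1^2P(a)+v_2^2P(b)\preceq P(t)$. Let $\sigma\to1$. ∎

**Corollary 3.5.** Let $\psi=\pi/(2m+2)$ and $t_j=\sin^2(j\psi)$ for $j=1,\dots,m$. For every $x$ and every $t\in(0,1)$,

$$
\min_jx^TP(t_j)x\le\sec^2\psi\cdot x^TP(t)x.
$$

*Proof.* Suppose $t$ lies between consecutive nodes $a$ and $b$. By the Cauchy–Schwarz inequality, the sum (6) is at least

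$$
\big(\sqrt{ab}+\sqrt{(1-a)(1-b)}\big)^2=\cos^2\psi.
$$

If $t\le t_1$, concavity and positivity of $P(\cdot)^{-1}$ give $P(t_1)^{-1}\succeq(1-t_1)P(t)^{-1}$. If $t\ge t_m$, they give $P(t_m)^{-1}\succeq t_mP(t)^{-1}$. Finally, $1-t_1=t_m=\cos^2\psi$. ∎

## 4. Guaranteed cost control for all initial states

This section treats first one gain and then banks of gains. Part (i) of each theorem is proved here, and the remaining parts in Section 5.

### 4.1 One gain

**Theorem 4.1.** Under Assumptions 2.3 and 2.4:

(i) For every $\varepsilon>0$ there is a certificate $(K^\circ,P^\circ,\Lambda^\circ)$ such that every certificate $(K,P,\Lambda)$ satisfies

$$
P^\circ\preceq(1+\varepsilon)\min\{n_x,d+1\}\,P.
$$

In particular, $K^\circ$ is $(1+\varepsilon)\min\{n_x,d+1\}$-dominant.

(ii) For all $n_x,r_1,\dots,r_s$ and $\kappa<\min\{n_x,d+1\}$, some plant with these parameters and with $p_i=q_i\le(d+1)r_i$ has no $\kappa$-dominant gain.

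(iii) Let all $r_i=1$ and $\kappa<s+1$. There is a plant with $s+1$ states, $2\times2$ blocks and $D_z^w=0$ on which every gain incurs an actual cost greater than $\kappa J^*(x_0)$, for some $x_0$ and some constant $\Delta\in\mathbb D$.

*Proof of (i).* Take $\mathbb F$ from Lemma 3.3.

First let $X^\circ$ maximize $\log\det X$ over the convex hull of $\{X_\Upsilon:\Upsilon\in\mathbb F\}$. By convexity, $X^\circ$ belongs to a solution of (3). Optimality gives $\operatorname{tr}((X^\circ)^{-1}X_\Upsilon)\le n_x$, and hence $X_\Upsilon\preceq n_xX^\circ$, for all $\Upsilon\in\mathbb F$.

Next let $e\le d$ be the affine dimension of $\mathbb F$. Choose $\Upsilon^0,\dots,\Upsilon^e\in\mathbb F$ spanning a simplex of maximal volume, and let $\Upsilon^\circ$ be their average. The barycentric coordinates $\beta_l$ of any $\Upsilon\in\mathbb F$ satisfy $\beta_l\le1$, because replacing vertex $l$ by $\Upsilon$ multiplies the volume by $|\beta_l|$. Consequently

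$$
\Upsilon^\circ=\frac1{e+1}\Upsilon+\sum_{l=0}^e\frac{1-\beta_l}{e+1}\Upsilon^l
$$

is a convex combination. Concavity gives $X_{\Upsilon^\circ}\succeq X_\Upsilon/(d+1)$. Use whichever construction has the smaller factor. ∎

*Remark 2.* The second construction rests on the classical Minkowski–Radon bound for the asymmetry of a convex body. Bertsimas et al. (2011) use such asymmetry to bound the loss of static decisions in adaptive optimization.

When $\Omega$ is bounded, a suitable simplex can be found by vertex exchanges, as in Awerbuch and Kleinberg (2008). Maximizing a barycentric coordinate over $\Omega$ is a semidefinite program. Exchange a vertex whenever its coordinate can exceed $1+\varepsilon$. The volume grows geometrically, so the process stops. The weights $1+\varepsilon-\beta_l$ then give the factor $(1+\varepsilon)(d+1)$.

### 4.2 Banks of gains for one unrepeated block

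Let $d=1$. Multiplying $P$ and $\Lambda$ by the same number greater than one preserves a strict certificate. Hence $\Omega=(0,\bar\upsilon)$ for some $\bar\upsilon\le\infty$.

**Theorem 4.2.** Let $d=1$, $m\ge1$ and $\psi=\pi/(2m+2)$. Under Assumptions 2.3 and 2.4:

(i) If $\bar\upsilon<\infty$, the gains $K_{\upsilon_j}$ with

$$
\upsilon_j=\bar\upsilon\sin^2(j\psi),\qquad j=1,\dots,m,
$$

form a $\sec^2\psi$-dominant bank. If $\bar\upsilon=\infty$, a $(1+\varepsilon)$-dominant gain exists for every $\varepsilon>0$.

(ii) For every $\kappa<\sec^2\psi$, some plant with two states has no $\kappa$-dominant bank of $m$ gains.

(iii) For every $\kappa$, there is a plant with two states on which no certificate with $\operatorname{tr}P$ sufficiently close to its infimum has a $\kappa$-dominant gain. The same holds for the largest eigenvalue of $P$.

*Proof of (i).* If $\bar\upsilon<\infty$, apply Corollary 3.5 to $\Omega$. Otherwise $X_\upsilon$ is concave and positive on a half-line, and hence nondecreasing. The largest point of the set $\mathbb F$ in Lemma 3.3 then gives the gain. ∎

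This design requires one semidefinite program for $\bar\upsilon$ and one recursion (4) per gain. The factors for one, two and three gains are $2$, $4/3$ and $4-2\sqrt2$. Fifteen gains are always within $1\%$ of $J^*$.

### 4.3 Banks of gains for structured uncertainties

For $d=1$, Theorem 4.2 shows that accuracy $1+\varepsilon$ requires about $\pi/(2\sqrt\varepsilon)$ gains in the worst case. The general exponent is not $d/2$, however.

**Theorem 4.3.** Fix $r_1,\dots,r_s$ with $d\ge2$. There are $c,C,\varepsilon_0>0$, depending only on $d$, such that the following hold for $0<\varepsilon<\varepsilon_0$ under Assumptions 2.3 and 2.4.

(i) Every plant has a $(1+\varepsilon)$-dominant bank of size at most $C\varepsilon^{1-d}$ if $d\ge3$, and at most $C\varepsilon^{-1}\log(1/\varepsilon)$ if $d=2$.

(ii) On some plant, whose dimensions depend only on the $r_i$, every $(1+\varepsilon)$-dominant bank has at least $c\varepsilon^{1-d}$ gains.

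*Proof of (i).* Choose a convex body $\mathcal K\subset\Omega$ containing the set $\mathbb F$ of Lemma 3.3. By John's theorem, there are affine coordinates in which $\mathbb B\subset\mathcal K\subset d\mathbb B$, where $\mathbb B$ is the unit ball. Put $m=\lceil\varepsilon^{-1/2}\rceil$ and $\psi=\pi/(2m+2)$, and define

$$
\delta_j=\sin^2(j\psi)\ge\frac{j^2}{(m+1)^2},\qquad \Gamma_j=(1-\delta_j)\,\partial\mathcal K,\qquad j=1,\dots,m.
$$

By Lemma B.1, $\Gamma_j$ is covered by $O(\delta_j^{-(d-1)/2})$ ellipsoids whose fourfold dilations lie in $\mathcal K$. For each ellipsoid, take coordinates in which its dilation is the unit ball, and lay a cubical grid of side $\sqrt\varepsilon$. Retain the cells that meet $\Gamma_j$ inside the ellipsoid. If $\sqrt{d\varepsilon}\le1/4$, these cells lie in the ball of radius $1/2$.

The retained cells are within distance $\sqrt{d\varepsilon}$ of the boundary of a convex subset of the unit ball. Their total volume is thus $O(\sqrt\varepsilon)$, and their number is $O(\varepsilon^{-(d-1)/2})$. Let the bank consist of the gains $K_\Upsilon$ at the vertices of all retained cells. Its size is

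$$
O\Big(\varepsilon^{-(d-1)/2}\sum_{j=1}^m\delta_j^{-(d-1)/2}\Big)=O\Big(\varepsilon^{1-d}\sum_{j=1}^mj^{1-d}\Big).
$$

Now fix $x_0$ and put $h(\Upsilon)=x_0^TP_\Upsilon x_0$. Some point of $\mathcal K$ has $h\le(1+\varepsilon)J^*(x_0)$. Apply Corollary 3.5, extended to the endpoints by continuity, to a radius of $\mathcal K$ through this point. We obtain a point of some $\Gamma_j$ while increasing $h$ by at most $\sec^2\psi=1+O(\varepsilon)$.

This point lies in a retained cell. In the coordinates of that cell, apply Lemma 3.4 to an axis-parallel unit segment centered at the point, with $a$ and $b$ on opposite faces of the cell. Here $t=1/2$ and $b-a=\sqrt\varepsilon$, so (6) is at least $1-\varepsilon$. We can therefore move to one of these faces while increasing $h$ by at most $(1-\varepsilon)^{-1}$. After $d$ such moves we reach a vertex.

The bank is thus $(1+O(\varepsilon))$-dominant. Rescaling $\varepsilon$ completes the proof. ∎

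## 5. Extremal examples

This section proves the lower bounds with three examples, which share one controlled subsystem.

Let $\rho=\sum_ir_i$, and let $\mathbb M$ be the space of all real block diagonal matrices with block sizes $r_1,\dots,r_s$. When $p_i=q_i=(n+1)r_i$, identify $z$ with $(Z_0,\dots,Z_n)\in\mathbb M^{n+1}$ as follows: the $r_i$ inputs of $\Delta_i$ are the columns of the stacked $i$-th blocks of $Z_0,\dots,Z_n$. Identify $w$ with $(W_0,\dots,W_n)$ in the same way. Then

$$
|z|^2_{\Lambda_q}=\sum_j\|Z_j\|_\Lambda^2,\qquad |w|^2_{\Lambda_p}=\sum_j\|W_j\|_\Lambda^2,\qquad \|Z\|_\Lambda^2:=\operatorname{tr}(Z\Lambda Z^T).
$$

For $0<\eta<1$, put $\alpha=\sqrt{1+\eta^2}$ and $\beta=\sqrt{1+\eta}$. The controlled subsystem has a scalar state $\xi$ and controls $U\in\mathbb M$ and $u_0\in\mathbb R$:

$$
\xi^+=\alpha\xi+\beta\operatorname{tr}W_0-\operatorname{tr}U-\sqrt\eta\,u_0,\qquad Z_0=U. \tag{8}
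$$

Its stage cost is $u_0^2$. Each example is the direct sum of (8) and an uncontrolled subsystem on channels $1,\dots,n$.

To meet Assumption 2.3, we add $\mu(|x|^2+|u|^2)$ to the stage cost. In each example we construct finitely many strict certificates at $\mu=0$. We choose $\mu>0$ last, small enough that they remain strict. No lower bound depends on $\mu$.

**Lemma 5.1.** Write $\Upsilon=\Lambda^{-1}$, $t=\operatorname{tr}\Upsilon$ and $g=\chi+\eta(1-t)$.

(i) If $\beta^2t<\chi<(1-t)/\eta$, subsystem (8) has a strict certificate with multiplier $\Lambda$ and cost matrix $1/\chi$.

(ii) Let $(K,P,\Lambda)$ be a certificate of the whole plant. Let $1/\chi$ and $U_K$ be the values of $x^TPx$ and $U$ when $\xi=1$ and all other states vanish. Then

$$
g>0,\qquad t\le1,\qquad \eta g+t\le1+\eta^2,\qquad \|\Upsilon-gU_K/\alpha\|_F\le\sqrt{2\eta}. \tag{9}
$$

Moreover, for all $\xi,U,u_0$,

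$$
\sup_{W_0}\Big(\frac{(\xi^+)^2}\chi+u_0^2+\|U\|_\Lambda^2-\|W_0\|_\Lambda^2\Big)\ge\frac{\alpha^2\xi^2}g+\Big\|U-\frac{\alpha\xi}g\Upsilon\Big\|_\Lambda^2. \tag{10}
$$

*Proof.* See Appendix A. ∎

Since $U_K$ depends only on $K$, the last inequality in (9) confines $(g,\Upsilon)$ to a thin neighborhood of one ray.

### 5.1 Example 1: a squared $\ell_1$ norm

Fix $1\le n\le d$. The traceless part of $\mathbb V$ has dimension $d-1$, so it contains $S_1,\dots,S_n$ with $\operatorname{tr}(S_jS_k)=\delta_{jk}-1/n$. These matrices sum to zero and satisfy $\|S_j\|_2<1$. For small $\tau>0$, put

$$
F_j=\tau^{-1}(I-S_j)-n^{-1}I\succ0.
$$

The uncontrolled subsystem has scalar states $y_1,\dots,y_n$, no stage cost, and equations

$$
y_j^+=0,\qquad Z_j=\frac{\sqrt\tau}\rho\big(y_j+\operatorname{tr}(F_j^{1/2}W_j)\big)I.
$$

Here $\|D_z^w\|_2^2=1-\tau/n$. We use the state coordinates $x=(y_0,\dots,y_n)$ with $y_0=\sqrt\eta\,\xi$, and denote the unit vectors by $e_0,\dots,e_n$. Let $\Sigma$ be the set of positive vectors $\theta=(\theta_0,\dots,\theta_n)$ with sum one.

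**Lemma 5.2.** For every $\varepsilon>0$, the parameters $\tau,\eta,\mu$ can be chosen so that:

(i) for every $\theta\in\Sigma$, some certificate has $P\preceq(1+\varepsilon)\operatorname{diag}(\theta)^{-1}$;

(ii) for every gain $K$ there is one $\theta\in\Sigma$ such that all certificates with gain $K$ have $P\succeq(1+\varepsilon)^{-1}\operatorname{diag}(\theta)^{-1}$.

*Proof.* Define

$$
f_j(\Upsilon)=\frac{\rho^2}{\tau\operatorname{tr}\Lambda}-\operatorname{tr}(F_j\Upsilon),\qquad \ell_j(\Upsilon)=\frac{\operatorname{tr}\Upsilon}n+\frac{\operatorname{tr}(S_j\Upsilon)}\tau.
$$

Then

$$
\sum_j\ell_j(\Upsilon)=\operatorname{tr}\Upsilon,\qquad \ell_j-f_j=\frac1\tau\Big(\operatorname{tr}\Upsilon-\frac{\rho^2}{\operatorname{tr}\Upsilon^{-1}}\Big)\ge0. \tag{11}
$$

Given $\omega=\operatorname{tr}(F_j^{1/2}W_j)$, the least value of $\|W_j\|^2_\Lambda$ is $\omega^2/\operatorname{tr}(F_j\Upsilon)$. Maximizing over $\omega$ gives

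$$
\sup_{W_j}\big(\|Z_j\|_\Lambda^2-\|W_j\|_\Lambda^2\big)=y_j^2/f_j(\Upsilon) \tag{12}
$$

if $f_j>0$, and the expression is then strictly concave in $W_j$. If $f_j\le0$ and $y_j\ne0$, the supremum is infinite.

(i) Put $\sigma=(1+\varepsilon)^{-1/2}$. For a fixed $\theta\in\Sigma$, take

$$
\Upsilon=\frac{1-\theta_0}\rho I+\tau\sum_{k=1}^n\theta_kS_k.
$$

Then $\ell_j=\theta_j$. The perturbation is traceless, so (11) gives $f_j=\theta_j-O(\tau)$. For small $\tau$ we therefore have $\Upsilon\succ0$ and $f_j>\sigma\theta_j$. For small $\eta$, Lemma 5.1(i) applies with $\chi=\sigma\theta_0/\eta$. Together with (12), this gives a strict certificate with $X=\sigma\operatorname{diag}(\theta)$.

Do this for $n+1$ points of $\Sigma$, the $k$-th having its $k$-th coordinate at least $\sigma$. For an arbitrary $\theta\in\Sigma$, combine the resulting solutions of (3) with weights $\theta_k$. This gives $X\succeq\sigma^2\operatorname{diag}(\theta)$.

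(ii) We may assume that $K$ has a certificate. By (2) and (10)–(12), every certificate satisfies $\ell_j(\Upsilon)>0$ and

$$
x^TPx\ge\frac{y_0^2}{\eta g}+\sum_{j=1}^n\frac{y_j^2}{\ell_j(\Upsilon)}. \tag{13}
$$

By (9), the pairs $(g,\Upsilon)$ arising from certificates with gain $K$ form a bounded set. Choose $(\bar g,\bar\Upsilon)$ in its closure with $\bar g$ maximal. Applying (9) to both pairs gives

$$
\|\Upsilon-(g/\bar g)\bar\Upsilon\|_F\le2\sqrt{2\eta}.
$$

Since $\ell_j(\bar\Upsilon)\ge0$, we obtain $\ell_j(\Upsilon)\le\ell_j(\bar\Upsilon)+L\sqrt\eta$, where $L>0$ depends only on $\tau$, $n$ and $\rho$.

Put $\theta'_0=\eta\bar g$ and $\theta'_j=\ell_j(\bar\Upsilon)+L\sqrt\eta$. Then (13) gives $P\succeq\operatorname{diag}(\theta')^{-1}$. By (9) and (11),

$$
\sum_{j=0}^n\theta'_j\le1+\eta^2+nL\sqrt\eta.
$$

Choose $\eta$ so that this is at most $1+\varepsilon$, and normalize $\theta'$. ∎

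Part (i) implies $J^*(x)\le(1+\varepsilon)\big(\sum_j|y_j|\big)^2$.

*Proof of Theorem 4.1(ii).* The case $n_x=1$ is trivial. Otherwise take $n=\min\{n_x-1,d\}$, and append any remaining states as uncoupled states with zero successor. For every gain, the vector $\theta$ of Lemma 5.2(ii) has a coordinate $\theta_j\le1/(n+1)$. Hence

$$
J_K(e_j)\ge(n+1)(1+\varepsilon)^{-2}J^*(e_j).
$$

Take $\varepsilon$ small. ∎

*Proof of Theorem 4.2(ii).* Take $n=d=1$. Lemma 5.2(ii) assigns to each gain an angle in $(0,\pi/2)$ whose squared sine is $\theta_1$. Together with $0$ and $\pi/2$, the $m$ angles leave a gap $(\phi,\phi')$ of length at least $\psi$. Put

$$
t=\frac{\sin\phi\sin\phi'}{\cos(\phi'-\phi)}\in[\sin^2\phi,\sin^2\phi'],\qquad x=(1-t,t).
$$

The function $\theta_1\mapsto(1-t)^2/(1-\theta_1)+t^2/\theta_1$ decreases up to $t$ and increases afterwards. It equals $\sec^2(\phi'-\phi)$ at those of $\sin^2\phi$ and $\sin^2\phi'$ that lie in $(0,1)$. Thus every gain in the bank has $J_K(x)\ge(1+\varepsilon)^{-1}\sec^2\psi$, whereas $J^*(x)\le1+\varepsilon$. ∎

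*Proof of Theorem 4.2(iii).* In the same plant, take $\varepsilon=1/L$ for a large $L$, and use the coordinates $(y_0,y_1/L)$. Lemma 5.2(i) with $\theta=(1,L)/(L+1)$ gives a cost matrix with trace at most $(1+\varepsilon)(L+1)^2$.

Consider a certificate within a factor $1+\varepsilon$ of the infimum of either criterion. Its last diagonal entry is at most $(1+\varepsilon)^2(L+1)^2$. By Lemma 5.2(ii), its gain has $\theta_1\ge(1+\varepsilon)^{-5}$, so $\theta_0\le5/L$. Therefore $J_K(e_0)\ge(L/20)J^*(e_0)$. ∎

### 5.2 Example 2: a curved set of multipliers

*Proof of Theorem 4.3(ii).* Take $n=d$. The uncontrolled subsystem has states $y_1,\dots,y_d\in\mathbb M$ and $v_1,\dots,v_{d-1}\in\mathbb R$, with

$$
y_l^+=0,\qquad v_l^+=\omega_l,\qquad Z_l=y_l+\omega_lI.
$$

Here $\omega_l=\operatorname{tr}(W_l)/(\sqrt2\rho)$ for $l<d$, and $\omega_d=0$. The stage cost is $2\rho^2\sum_lv_l^2$, and $\|D_z^w\|_2^2=1/2$. Put

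$$
\Phi(\Lambda)=\frac{2\rho^2}{\operatorname{tr}\Lambda^{-1}}-\operatorname{tr}\Lambda,\qquad D=\Phi(\Lambda)-2\rho^2.
$$

Apply (2) at a state with $\xi=0$ and $v=0$. Bound $|x^+|_P^2$ below by the next stage cost, set $W_0=W_d=0$, and take the other $W_l$ proportional to $\Upsilon$. This gives

$$
x^TPx\ge\sum_{l\le d}\|y_l\|_\Lambda^2+\sum_{l<d}\big(2\omega_l\operatorname{tr}(y_l\Lambda)-D\omega_l^2\big)\quad\text{for all }\omega. \tag{14}
$$

In particular, $D\ge0$ for every certificate.

Consider matrices $\Theta\in\mathbb V$ with $\Phi(\Theta)=2\rho^2$ in a small fixed neighborhood of $2\rho I$. We may assume that $\operatorname{tr}\Theta^{-1}<1$ and

$$
G_\Theta:=\frac{2\rho^2\,\Theta^{-2}}{(\operatorname{tr}\Theta^{-1})^2}-I\succeq\tfrac12I.
$$

The Cauchy–Schwarz inequality gives $\operatorname{tr}(G_\Theta\Lambda)\ge\Phi(\Lambda)$, with equality when $\Lambda$ is a multiple of $\Theta$.

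Define an initial state $x_\Theta$, with $\xi=0$ and $v=0$, as follows. Let $y_1,\dots,y_{d-1}$ be an orthonormal basis of $\Theta^\perp$ in $\mathbb V$, and let

$$
y_d=\Big(2d\,G_\Theta-\sum_{l<d}y_l^2\Big)^{1/2}.
$$

The first sum in (14) is then $2d\operatorname{tr}(G_\Theta\Lambda)$. Choosing the best unit vector $\omega$ gives

$$
x_\Theta^TPx_\Theta\ge4d\rho^2+(2d-1)D+2\operatorname{dist}(\Lambda,\mathbb R\Theta). \tag{15}
$$

Conversely, take $\Lambda=\lambda\Theta$ with $\lambda>1$, and let $0<\sigma<D$. Replace $D$ by $D-\sigma$ on the right of (14), maximize over $\omega$, and add $\sigma|y|^2+(2\rho^2+\sigma)|v|^2$. The resulting quadratic form strictly certifies the uncontrolled subsystem. Its value at $x_\Theta$ is $4d\rho^2\lambda+\sigma|y|^2$, because the terms $\operatorname{tr}(y_l\Lambda)$ with $l<d$ vanish. By Lemma 5.1(i), for any finite family of $\Theta$ we can thus choose $\eta\le\varepsilon^2$ and $\mu$ so that

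$$
J^*(x_\Theta)\le(1+\varepsilon)\,4d\rho^2
$$

throughout the family.

Suppose $J_K(x_\Theta)\le(1+\varepsilon)J^*(x_\Theta)$. By (15), some certificate of $K$ has $D=O(\varepsilon)$ and $\operatorname{dist}(\Lambda,\mathbb R\Theta)=O(\varepsilon)$. Also $\Lambda\succeq I$ by (9), and $\operatorname{tr}\Lambda=O(1)$ by (14). Since $\Phi$ is smooth and homogeneous of degree one, it follows that $\Lambda=\Theta+O(\varepsilon)$.

By (9), $\Theta^{-1}$ therefore lies within $O(\varepsilon)$ of the ray through $U_K$. All these constants depend only on $d$.

The directions of $\Theta^{-1}$ fill an open subset of the unit sphere of $\mathbb V$. Choose a family of at least $c\varepsilon^{1-d}$ directions, separated by a sufficiently large multiple of $\varepsilon$. Each gain then serves at most one of the states $x_\Theta$. ∎

### 5.3 Example 3: loss in actual cost

*Proof of Theorem 4.1(iii).* Let all $r_i=1$ and $n=1$. Write $U=\operatorname{diag}(u_1,\dots,u_s)$ and $W_0=\operatorname{diag}(w_1,\dots,w_s)$. With $\sigma=1-\eta^3$, take the uncontrolled subsystem

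$$
y_i^+=\sigma y_i,\qquad Z_1=\sqrt{1-\sigma^2}\operatorname{diag}(y_1,\dots,y_s),
$$

with no stage cost. It is strictly certified by every diagonal $X$ with $0\prec X\prec\Upsilon$. Use the coordinate $y_0=\sqrt\eta\,\xi$. Taking $\Upsilon=\operatorname{diag}(\theta_1,\dots,\theta_s)$ in the proof of Lemma 5.2(i) gives $J^*(e_j)\le1+\varepsilon$ for $j=0,\dots,s$, once $\eta$ and then $\mu$ are small.

Fix a gain. Let $H_j$ be the supremum of its actual cost from $e_j$ over constant uncertainties, and let $k_i$ be the coefficient of $\xi$ in $u_i$. It suffices to show that $\max_jH_j\ge s+1-o(1)$ as $\eta\to0$, uniformly in the gain.

From $e_0$, choose $w_i=\operatorname{sgn}(k_i)u_i$, with $\operatorname{sgn}0=1$. Then $\xi^+=(1-\gamma)\xi$, where

$$
M:=\sqrt\eta\,k_0=\gamma+(\alpha-1)+\sum_{i=1}^sh_i,\qquad h_i=\beta|k_i|-k_i\ge\frac{\eta|k_i|}{\beta+1}.
$$

The cost is infinite unless $0<\gamma<2$. In that case, summing $u_0^2$ gives

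$$
\frac1{H_0}\le\frac{2\gamma\eta^2}{M^2}=\frac{2(\alpha+1)\gamma(\alpha-1)}{M^2}. \tag{16}
$$

If $\gamma\le\eta^{5/2}$, then $M\ge\eta^2/3$ gives $H_0\ge1/(18\sqrt\eta)$, and we are done. Otherwise $\gamma':=\gamma+\eta^3=(1+o(1))\gamma$.

From $e_i$ with $i\ge1$, change only block $i$, taking

$$
w_i=\operatorname{sgn}(k_i)\cos\phi\;u_i\pm\sin\phi\sqrt{1-\sigma^2}\,y_i,\qquad \cos\phi=\frac{\beta|k_i|}{\gamma'+\beta|k_i|}.
$$

Half the difference of the two trajectories satisfies

$$
\tilde\xi_{k+1}=\zeta\tilde\xi_k+\beta\sin\phi\sqrt{1-\sigma^2}\,\sigma^k,\qquad \tilde\xi_0=0,\qquad \zeta=1-\gamma-\beta|k_i|(1-\cos\phi).
$$

The feedback from $y_i$ cancels in this difference, so one of the two costs is at least $k_0^2\sum_k\tilde\xi_k^2$. This sum is infinite if $\zeta\le-1$. Otherwise,

$$
\sum_k\tilde\xi_k^2=\frac{\beta^2\sin^2\phi\,(1+\sigma\zeta)}{(1-\sigma\zeta)(1-\zeta^2)}\ge\frac{\sigma\beta^2\sin^2\phi}{(1-\zeta+\eta^3)^2}=\frac{\sigma\beta^2}{\gamma'(\gamma'+2\beta|k_i|)}.
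$$

Thus $1/H_i\le(1+o(1))(4\gamma h_i+\eta\gamma^2)/M^2$. Adding these inequalities to (16) gives

$$
\sum_{j=0}^s\frac1{H_j}\le(1+o(1))\,\frac{4\gamma(M-\gamma)+s\eta\gamma^2}{M^2}\le1+o(1),
$$

which proves the claim. ∎

## 6. Conclusion

We have quantified the loss caused by choosing a guaranteed cost state-feedback gain before the initial state is known. Under Assumptions 2.3 and 2.4, and over unrestricted block sizes, the worst-case factor in certified cost is $\min\{n_x,d+1\}$. For one unrepeated block with a bounded interval of feasible inverse multipliers, the midpoint of that interval achieves the factor $2$, and Chebyshev nodes give the best worst-case factor for every bank size. The trace and largest-eigenvalue criteria admit no finite factor.

The worst-case bank size is determined up to constants for every structure except two unrepeated blocks, where a logarithmic gap remains. We have not treated output feedback, dynamic controllers, or the sharp factors for prescribed small block sizes.

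## References

Arya, S., da Fonseca, G. D., and Mount, D. M. (2024). Economical convex coverings and applications. *SIAM Journal on Computing*, 53.

Awerbuch, B., and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74.

Başar, T., and Bernhard, P. (1995). *$H^\infty$-Optimal Control and Related Minimax Design Problems* (2nd ed.). Birkhäuser.

Bertsimas, D., Goyal, V., and Sun, X. A. (2011). A geometric characterization of the power of finite adaptability in multistage stochastic and adaptive optimization. *Mathematics of Operations Research*, 36.

Chang, S. S. L., and Peng, T. K. C. (1972). Adaptive guaranteed cost control of systems with uncertain parameters. *IEEE Transactions on Automatic Control*, 17.

Geering, H. P., and Başar, T. (1985). Existence of dominant solutions in linear output feedback. *IEEE Transactions on Automatic Control*, 30.

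Hansen, F., and Pedersen, G. K. (2003). Jensen's operator inequality. *Bulletin of the London Mathematical Society*, 35.

Kalman, R. E. (1960). Contributions to the theory of optimal control. *Boletín de la Sociedad Matemática Mexicana*, 5.

Kothare, M. V., Balakrishnan, V., and Morari, M. (1996). Robust constrained model predictive control using linear matrix inequalities. *Automatica*, 32.

Langbort, C., and Delvenne, J.-C. (2010). Distributed design methods for linear quadratic control and their limitations. *IEEE Transactions on Automatic Control*, 55.

Massera, C. M., Terra, M. H., and Wolf, D. F. (2018). Optimal guaranteed cost control of discrete-time linear systems subject to structured uncertainties. arXiv:1809.07482.

Nesterov, Y., and Nemirovskii, A. (1994). *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM.

Petersen, I. R., and McFarlane, D. C. (1994). Optimal guaranteed cost control and filtering for uncertain linear systems. *IEEE Transactions on Automatic Control*, 39.

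Petersen, I. R., McFarlane, D. C., and Rotea, M. A. (1998). Optimal guaranteed cost control of discrete-time uncertain linear systems. *International Journal of Robust and Nonlinear Control*, 8.

Savkin, A. V., and Petersen, I. R. (1995). Minimax optimal control of uncertain systems with structured uncertainty. *International Journal of Robust and Nonlinear Control*, 5.

Wan, Z., and Kothare, M. V. (2003). An efficient off-line formulation of robust model predictive control using linear matrix inequalities. *Automatica*, 39.

## Appendix A. Proof of Lemma 5.1

We use the identity $g=(\chi-\beta^2t)+t+\eta$ and the inequality $(\operatorname{tr}W_0)^2\le t\|W_0\|_\Lambda^2$, which is an equality for multiples of $\Upsilon$. Once $g>0$ is known, put $\lambda=\alpha\xi/g$.

(i) Since $\chi>\beta^2t$, we have $g>0$, and the expression on the left of (10) is strictly concave in $W_0$. Choose $U=\lambda\Upsilon$ and $u_0=\lambda\sqrt\eta$. The maximum over $W_0$ is

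$$
\frac{(\alpha\xi-\operatorname{tr}U-\sqrt\eta\,u_0)^2}{\chi-\beta^2t}+\lambda^2(t+\eta)=\lambda^2g=\frac{\alpha^2\xi^2}g.
$$

This is smaller than $\xi^2/\chi$ for $\xi\ne0$, because $g-\alpha^2\chi=\eta(1-t-\eta\chi)>0$.

(ii) Inequality (2) with $x=0$, $W_0=\Upsilon$ and all other $W_j=0$ gives $\chi\ge\beta^2t$. Hence $g>0$.

To prove (10), take $W_0=\beta\lambda\Upsilon$ and use

$$
\frac{(\xi^+)^2}\chi\ge2\lambda\xi^+-\lambda^2\chi,\qquad u_0^2\ge2\lambda\sqrt\eta\,u_0-\lambda^2\eta,
$$

$$
\|U\|_\Lambda^2=\|U-\lambda\Upsilon\|_\Lambda^2+2\lambda\operatorname{tr}U-\lambda^2t.
$$

Adding these relations and subtracting $\|W_0\|_\Lambda^2=\beta^2\lambda^2t$ leaves $2\lambda\alpha\xi-\lambda^2g+\|U-\lambda\Upsilon\|_\Lambda^2$. This is the right side of (10).

Now take $\xi=1$, with all other states and all $W_j$, $j\ge1$, equal to zero. The uncontrolled states remain zero, so (2) and (10) give

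$$
\frac1\chi\ge\frac{\alpha^2}g+\Big\|U_K-\frac\alpha g\Upsilon\Big\|_\Lambda^2.
$$

Thus $g\ge\alpha^2\chi$, which says $\eta\chi+t\le1$. It follows that $t\le1$ and $\eta g+t\le1+\eta^2$. The same inequality gives

$$
\|\Upsilon-gU_K/\alpha\|_\Lambda^2\le\frac{g(g-\alpha^2\chi)}{\alpha^2\chi}\le\frac{\eta g}\chi.
$$

Finally, $\Lambda\succeq I/t$, $g\le\chi+\eta$ and $t\le\min\{1,\chi\}$. Therefore $\|\Upsilon-gU_K/\alpha\|_F^2\le\eta tg/\chi\le2\eta$. ∎

## Appendix B. A covering lemma

Estimates of the following type are known; see Arya et al. (2024). We include a short proof of the version needed here.

**Lemma B.1.** Let $\mathbb B\subset\mathcal K\subset d\mathbb B$ be a convex body in $\mathbb R^d$, and let $0<\delta<1$. Then $\Gamma=(1-\delta)\partial\mathcal K$ is covered by $O(\delta^{-(d-1)/2})$ ellipsoids whose fourfold dilations about their centers lie in $\mathcal K$. The constant depends only on $d$.

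*Proof.* By Nesterov and Nemirovskii (1994, Chapter 2), the interior of $\mathcal K$ carries a self-concordant barrier $F$ with positive definite Hessian and a parameter $\nu$ depending only on $d$. With $|h|_y^2=h^T\nabla^2F(y)h$, it has the following properties.

(a) If $|h|_y<1$, then $y+h$ is interior to $\mathcal K$, and

$$
(1-|h|_y)\,|\cdot|_y\le|\cdot|_{y+h}\le(1-|h|_y)^{-1}|\cdot|_y.
$$

(b) $\nabla F(y)^T(y'-y)\le\nu$ for all $y'\in\mathcal K$.

Consider disjoint ellipsoids $E_l=\{y_l+h:|h|_{y_l}\le1/20\}$, $l=1,\dots,N$, with centers $y_l\in\Gamma$. For such $h$, both points $y_l\pm20h$ lie in $\mathcal K$. By convexity, the gauge of $\mathcal K$ therefore takes values in $[1-2\delta,\,1-\delta/2]$ on $E_l$. Hence $\sum_l\operatorname{vol}E_l=O(\delta)$.

Every $y\in E_l$ satisfies $y+(\delta/2)\mathbb B\subset\mathcal K$, so (b) gives $|\nabla F(y)|\le2\nu/\delta$. Since $\nabla F$ is injective, $\sum_l\operatorname{vol}\nabla F(E_l)=O(\delta^{-d})$.

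By (a) and a change of variables, each product $\operatorname{vol}E_l\cdot\operatorname{vol}\nabla F(E_l)$ is bounded below by a positive constant depending only on $d$. The Cauchy–Schwarz inequality now gives $N=O(\delta^{-(d-1)/2})$.

Take a maximal such family. The ellipsoid centered at any $y\in\Gamma$ meets some $E_l$. Applying (a) twice gives

$$
|y-y_l|_{y_l}\le\frac1{20}+\frac{20}{19^2}<\frac14.
$$

The ellipsoids $\{y:|y-y_l|_{y_l}\le1/4\}$ therefore cover $\Gamma$, and their fourfold dilations lie in $\mathcal K$ by (a). ∎
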